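\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Label Noise: When Is Ignorance Bliss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For classes of finite dimension, ignoring instance-dependent label noise is
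known to be nearly minimax optimal. We determine how far this phenomenon
extends. For \emph{every} binary class and feature distribution, we show that
the factor in sample size paid for not knowing the noise is, at fixed accuracy
and up to logarithms, polynomially equivalent to a label-free quantity, the
\emph{core width}. This gives a necessary and sufficient condition for
ignorance to be essentially free. For any number of classes, we then convert an
arbitrary learner with clean learning curve $r$ into a rule that uses no
information about the noise. When the signal strength varies between $\kappa$
and $s$, its risk is $\sup_{\kappa\le\theta\le s}(\theta/\kappa)\,r(\theta^2n)$,
up to logarithms and a parametric term. This conversion law is optimal for every
curve $r$. For curves $n^{-a}$ it has a threshold: ignorance is always free when
$a\ge1/2$, whereas for $a<1/2$ it can raise the sample size from $\kappa^{-2}$
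to $\kappa^{-1/a}$.
\end{abstract}

\section{Introduction}

In classification with label noise, a feature vector $X$ has a true label
$Y\in\{1,\dots,K\}$, the training set shows only a corrupted label $\tY$, and
performance is measured against $Y$. The noise is instance dependent if the law
of the corruption varies with $X$. Much effort has gone into estimating this law
and correcting for it.

\citet{zhu} showed that, in a minimax sense, there can be little to gain. If the
function class has finite Natarajan dimension, and the \emph{relative signal
strength} (RSS) of the noisy labels exceeds $\kappa$ on most of the space, then
noise-ignorant empirical risk minimization (NI-ERM) is nearly optimal. Many
learnable problems, however, have no useful finite dimension. They are learnable
because of the feature distribution, often at slow rates. It has remained
unclear whether ignorance is harmless in general.

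This work gives two answers. The first is a criterion for an individual binary
problem. A rule that knows the noise needs order $\kappa^{-2}$ examples to reach
a fixed accuracy. We prove that a rule that does not know the noise can match
this, up to a factor $\kappa^{-o(1)}$, \emph{if and only if} the regions where
classifiers disagree contain a family of ``cores'' of Gaussian width
$\kappa^{-o(1)}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Necessity is the
main difficulty. From the absence of such cores, and with no structure assumed
on the class, we construct noise that defeats every learning rule.

The second answer is quantitative and covers multi-class problems. We find the
optimal way to translate a clean learning curve into a guarantee under unknown
noise (Theorems~\ref{thm:curvelower} and~\ref{thm:curveupper}). The rate
$n^{-1/2}$ turns out to be the dividing line. At this rate or faster, ignorance
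costs only logarithms. At every slower polynomial rate there is a problem on
which it costs a power of $1/\kappa$, although the noisy and clean Bayes
classifiers coincide everywhere.

\section{Literature review}

Noise with a constant rate goes back to \citet{angluin}. For a fixed feature
distribution, \citet{benedek} characterize learnability by total boundedness,
and treat this noise as well. When the transition probabilities are known, loss
correction gives general upper bounds \citep{natarajan}, and \citet{vanrooyen}
obtain lower bounds by data processing.

Instance-dependent noise with RSS at least $\kappa$ is, for deterministic clean
labels, Massart noise. For VC classes, its minimax rate agrees up to logarithms
with that of constant noise \citep{massart}. Recent refinements, still in terms
of combinatorial dimensions, include \citet{hanneke} and \citet{li}.
\citet{cannings} and \citet{cai} study models with smooth posteriors. The
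optimality of ignoring the noise was put forward by \citet{im} and \citet{zhu}.
That such noise inflates an approximation error by at most $1/\kappa$ was
observed by \citet{ghosh}. We know of no earlier criterion, valid for all
classes, for when instance dependence changes the sample complexity.

Closest to our second answer is the black-box reduction of \citet{hopkins}.
Suppose $k(\epsilon)$ clean labels give error $\epsilon$. Their agnostic learner,
run at accuracy $\kappa\epsilon$, tolerates our noise with about
$k(\kappa\epsilon)/(\kappa\epsilon)^2$ examples. For power laws, our bound is
$\max\{k(\epsilon)/\kappa^2,\,k(\kappa\epsilon)\}$ up to logarithms, and it
cannot be improved.

Several ideas in the proofs are borrowed. Estimation by pairwise tests is due to
Le~Cam and \citet{birge}. The duality behind Theorem~\ref{thm:lower} is modeled
on that between small covers and spread measures \citep{talagrand}. The
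comparison of two posterior draws by a truncated second moment follows
\citet{mossel}, and stabilizing a posterior with side observations follows
\citet{montanari}. Theorem~\ref{thm:curveupper} combines chaining \citep{dudley},
the encoding of a labeling by a learner's mistakes \citep{bendavid}, and a
selection rule in the style of \citet{goldenshluger}.

\section{Problem statement}

\emph{Notation.} We write $[K]=\{1,\dots,K\}$, and $C,c$ denote positive absolute
constants. The risk of a classifier is $R(h)=\PP(h(X)\ne Y)$. A \emph{problem} is
a set $\cP$ of distributions of $(X,Y)$. A learning rule, possibly randomized,
receives $n$ independent copies of $(X,\tY)$.

\paragraph{Noise.}
Let $E_{ij}(x)=\PP(\tY=j\mid Y=i,X=x)$. For $0<\kappa\le s\le1$, define
\[
\cE(\kappa,s)=\{E:\ \kappa\le E_{ii}(x)-E_{ij}(x)\le s
\ \text{ for all $x$ and } i\ne j\},\qquad \cE(\kappa)=\cE(\kappa,1).
\]
If $Y=f(X)$, the RSS of \citet{zhu} at $x$ is
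$\min_{j\ne i}(E_{ii}(x)-E_{ij}(x))$ with $i=f(x)$. Thus noise in $\cE(\kappa)$
has RSS at least $\kappa$ and causes no irreducible error. The only member of
$\cE(\kappa,\kappa)$ is \emph{uniform noise}, which keeps the label with
probability $\kappa$ and otherwise draws it uniformly from $[K]$.

\paragraph{Ignorant and aware rules.}
An \emph{aware} rule is given the whole function $E$. An \emph{ignorant} rule is
not. Their minimax risks are
\[
R_n^{\rm ign}(\cP,\cE)=\inf_{\hat f}\sup_{E\in\cE}\sup_{P\in\cP}\EE R(\hat f),
\qquad
R_n^{\rm aw}(\cP,\cE)=\sup_{E\in\cE}\inf_{\hat f}\sup_{P\in\cP}\EE R(\hat f).
\]
An ignorant rule may know $\cP$, $\kappa$ and $s$, and may try to estimate $E$.
Our lower bounds therefore cover such methods too.

\paragraph{The binary case.}
For $K=2$ we use labels $\pm1$ and call $b(x)=\EE[\tY\mid X=x]$ the
\emph{signal}. If $Y=f(X)$, the signals produced by $\cE(\kappa,s)$ are exactly
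those with $\kappa\le fb\le s$.

An aware rule can make any noise in $\cE(\kappa)$ uniform. With
$\beta_\pm=\EE[Y\tY\mid X,\,Y=\pm1]\ge\kappa$, it replaces $\tY$ by a random sign
with mean
\begin{equation}\label{eq:equalize}
\kappa\,\frac{2\tY-\beta_++\beta_-}{\beta_++\beta_-}.
\end{equation}
This number lies in $[-1,1]$, because
$\kappa(2+|\beta_+-\beta_-|)\le\beta_++\beta_-$. Its expectation given $(X,Y)$ is
$\kappa Y$.

\section{Core width}\label{sec:core}

In this section and the next, fix any distribution $P_X$ on $\mathcal X$ and any
class $\cF$ of measurable functions $\mathcal X\to\{\pm1\}$. The problem consists
of the laws of $(X,f(X))$ with $f\in\cF$. Put $d(f,g)=P_X(f\ne g)$.

If $\cF$ is not totally bounded in $d$, it cannot be learned even from clean
labels \citep{benedek}. If it is, an aware rule reaches risk $\epsilon$ from
$O_{\cF,\epsilon}(\kappa^{-2})$ examples, by applying \eqref{eq:equalize} and
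running NI-ERM over a finite $\epsilon/2$-net. This order is already needed to
tell two classifiers apart. Let $n^{\rm ign}(\kappa,\epsilon)$ be the least $n$
with $R^{\rm ign}_n\le\epsilon$ over $\cE(\kappa)$. We call
\[
L(\kappa,\epsilon)=\max\{1,\ \kappa^2\,n^{\rm ign}(\kappa,\epsilon)\}
\]
the \emph{price of ignorance}. The question is how it grows as $\kappa\to0$.

Let $\mu$ be the product of $P_X$ and the uniform law on $\{\pm1\}$. Let $G$ be
the centered Gaussian process on $L^2(\mu)$ with
$\EE G(\varphi)G(\varphi')=\ip{\varphi}{\varphi'}$. The \emph{Gaussian width} of a
set of functions is the supremum of $\EE\max_\varphi G(\varphi)$ over its finite
subsets. For an ordered pair of classifiers, let
\[
D_{f,g}=\{(x,y):\ f(x)=y\ne g(x)\}.
\]

\begin{definition}[Core width]
A \emph{$\kappa$-core} of $(f,g)$ is a function $\varphi\ge0$ on
$\mathcal X\times\{\pm1\}$ with
\[
\int_{D_{f,g}}\varphi\,d\mu-\frac1\kappa\int_{D_{f,g}^c}\varphi\,d\mu\ \ge\ 1 .
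\]
The \emph{core width} $\cW(\kappa,\epsilon)$ is the infimum of the $w\ge1$ for
which one can choose a $\kappa$-core $\varphi_{f,g}\le w$ for every pair with
$d(f,g)\ge\epsilon$, so that the chosen family has Gaussian width at most $w$.
\end{definition}

A core is a weight function that lies almost entirely inside the disagreement
region. It may omit most of that region, but leaking outside is expensive. The
definition involves no labels. Three examples show how it behaves.

\begin{example}[Finite dimension]
The function $(2/\epsilon)\one_{D_{f,g}}$ is a core for every $\kappa$. If $\cF$
has VC dimension $V\ge1$, the entropy integral gives $\cW\le C\sqrt V/\epsilon$.
Comparing two classifiers on their whole disagreement region is what NI-ERM does.
\end{example}

\begin{example}[Rough boundaries]\label{ex:bracket}
Suppose $\cF$ is covered by $B\ge2$ brackets $\{f:l\le f\le u\}$ with
$P_X(l\ne u)\le\epsilon/4$. Take $4/\epsilon$ times the indicator of the set of
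$(x,y)$ at which both ends of the bracket of $f$ equal $y$ and both ends of the
bracket of $g$ equal $-y$. There are at most $B^2$ such cores, so
$\cW\le C\sqrt{\log B}/\epsilon$. This covers convex sets and monotone classifiers
under the uniform law on a cube of any dimension, however large their entropy is
at finer scales.
\end{example}

\begin{example}[A rule with exceptions]\label{ex:exceptions}
Fix $\alpha>0$. Let $X$ consist of independent bits
$Z_{i,j}\sim\text{Bernoulli}(2^{-i})$, for $i\ge1$ and
$j\le\lceil\exp(2^{\alpha i})\rceil$. Let $\cF=\{\pm(1-2Z_{i,j})\}$. This class of
decision stumps is totally bounded, so $O_{\alpha,\epsilon}(\kappa^{-2})$ examples
suffice under known or uniform noise. However, exceptions of mass about $\kappa$
with a strong signal can cancel a weak signal on all other points.
Lemma~\ref{lem:hidden} in Appendix~\ref{app:curvelower} gives
$L(\kappa,1/5)\ge2^{-\alpha-2}\kappa^{1-\alpha}$ for $\kappa\le1/4$. The price of
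ignorance can thus be an arbitrarily large power of $1/\kappa$.
\end{example}

\section{Upper and lower bounds}

We now show that the core width controls the price of ignorance from both sides.

\subsection{Minimax lower bound}

\begin{theorem}[Lower bound for every problem]\label{thm:lower}
For every $P_X$ and $\cF$, all $\epsilon\in(0,1]$ and all $\kappa\in(0,1/16]$,
\[
L(\kappa,\epsilon/4)\ \ge\ c\,\epsilon^2
\left(\frac{\cW(16\kappa,\epsilon)}{\log(1/\kappa)}\right)^{2/5}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If no narrow family of cores exists,
convex duality produces a random pair of distant classifiers, together with a
random nonnegative function that vanishes on $D_{f,g}$ and has mean close to one.
This function tells the adversary where to strengthen the signal so that $f$ and
$g$ give the same labels on average. Matching averages is not enough, since a
rule may exploit correlations among many examples. We rule this out by bounding
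all moments of the overlap between two copies of the random function.

\subsection{Upper bound}

\begin{theorem}[Upper bound for every problem]\label{thm:upper}
For every $P_X$ and $\cF$ and all $\epsilon,\kappa\in(0,1]$, with
$\cW=\cW(\kappa,\epsilon)$,
\[
L(\kappa,2\epsilon)\ \le\ C\,\cW^2\log^2(2\cW/\kappa)\,\log(e/\epsilon).
\]
\end{theorem}

The rule, given in Appendix~\ref{app:upper}, compares $f$ with $g$ by a vote of
the noisy labels, weighted by a discretized core. The two theorems together give
the criterion.

\begin{corollary}[When ignorance is bliss]\label{cor:criterion}
For every $P_X$ and $\cF$, the following are equivalent as $\kappa\to0$:
\begin{enumerate}
\item for each $\epsilon>0$, an ignorant rule reaches risk $\epsilon$ from
$\kappa^{-2-o(1)}$ examples;
\item for each $\epsilon>0$, $\cW(\kappa,\epsilon)=\kappa^{-o(1)}$.
\end{enumerate}
The equivalence also holds with $\kappa^{-o(1)}$ replaced by a power of
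$\log(1/\kappa)$ in both statements.
\end{corollary}

In particular, whenever some method avoids a polynomial price, weighted votes
that never model the noise avoid it too.

\section{Learning curves that ensure bliss}

We return to $K$ classes and arbitrary problems, with the feature distribution
unknown. We ask what can be guaranteed from the clean learning curve alone.

\subsection{Minimax lower bound}

\begin{theorem}[Lower bound for every curve]\label{thm:curvelower}
Let $r:\mathbb N\to(0,1]$ be nonincreasing. There is a binary problem $\cP_r$ with
zero Bayes risk that can be learned to risk $r(t)+3/t$ from $t$ clean examples,
for every $t$, and that satisfies
\[
R_n^{\rm ign}\big(\cP_r,\cE(\kappa,s)\big)\ \ge\ \frac1{16}
\min\Big\{1,\ \sup_{\kappa\le\theta\le s}\frac\theta\kappa\,
r\big(\lceil16\theta^2n\rceil\big)\Big\}
\]
for all $n\ge1$ and $0<\kappa\le s\le1$.
\end{theorem}

The formula has a direct meaning. At signal strength $\theta$, the sample is
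worth about $\theta^2n$ clean labels, so exceptions of mass $r(\theta^2n)$ may
stay unlearned. They can cancel a signal of strength $\kappa$ on a region
$\theta/\kappa$ times as large. The proof is in Appendix~\ref{app:curvelower}.

\subsection{Upper bound}

Let $N=n+1$. A \emph{base learner} $A$, possibly randomized, receives $N$ feature
vectors, a set $S\subset[N]$ and labels $y_S$. It returns a labeling
$A(S,y_S)\in[K]^N$ that extends $y_S$. This includes ordinary learners, and also
learners that first extract features from the unlabeled points. For
$y\in[K]^N$, define the cross-validation error
\[
\rho_k(y)=\frac1{N-k}\,\EE\,\#\{i:\ A(S,y_S)_i\ne y_i\},
\]
where the expectation is over a uniform $k$-subset $S$ and the randomness of $A$.
The \emph{clean learning curve} of $A$ on a distribution of $(X,Y)$ is
$r(k)=\EE\rho_k(Y_1,\dots,Y_N)$. For an ordinary learner, this is its expected
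risk from $k$ clean examples.

Put $\ell=\log(2NK)$ and $\tau_k=20\sqrt{k\ell/N}$. Let $\cK$ be the set of
$k\in\{1,2,4,\dots\}$ with $\tau_k\le1$. Sums over $k$ run over powers of two. The
following rule predicts the label of a test point.

\begin{enumerate}
\item Insert the test point in the sample at a uniform position $I\in[N]$. Set
$B_I=0$, and let the other $B_i$ be independent fair bits. Put
$\widehat R(h)=\frac2N\sum_iB_i\one\{h_i\ne\tY_i\}$.
\item A \emph{candidate} is a triple $u=(y,m,M)$ with $y\in[K]^N$ and $m\le M$ in
$\cK$. It defines a random labeling $h_u=A(S,y_S)$, where $S$ is a uniform
$M$-subset. Let $d(u,u')$ be the expected normalized Hamming distance between
independent draws of $h_u$ and $h_{u'}$. Put
\[
\pen(u)=\frac{\tau_m}m+\sum_{k=m}^M\tau_k\,\rho_k(y),\qquad
Q(u)=\EE_{h_u}\widehat R(h_u)+\pen(u).
\]
\item Choose $\hat u$ to minimize
\[
\Gamma(u)=\frac1{\tau_m}\ \max_{u'=(y',m',M')}
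\Big\{Q(u)-Q(u')+\big(\tau_m-\tfrac12\tau_{m'}\big)d(u,u')\Big\},
\]
and predict the $I$th entry of a draw of $h_{\hat u}$.
\end{enumerate}
The criterion $Q$ is that of NI-ERM, with a penalty on labelings that the base
learner could not have learned. The rule is not told $E$, $\kappa$, $s$ or $r$.

\begin{theorem}[Upper bound for every learner]\label{thm:curveupper}
Fix any distribution of $(X,Y,\tY)$ and any base learner, with clean learning
curve $r$. Let $\tau_1\le\kappa\le s\le1$, and suppose that entries in the same
row of $E(x)$ differ by at most $s$. Put
\[
\Delta=E_{YY}(X)-\max_{j\ne Y}E_{Yj}(X),\qquad \zeta=\EE(1-\Delta/\kappa)_+ .
\]
Let $m$ and $M$ be the largest members of $\cK$ with $\tau_m\le\kappa$ and
$\tau_M\le s$. Then
\[
\EE R(\hat f)\ \le\ 18\sum_{k=m}^M\sqrt{\frac km}\;r(k)+\frac5m+6\zeta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:curveupper}. For $E\in\cE(\kappa,s)$ we have
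$\zeta=0$, $m\asymp\kappa^2n/\ell$ and $M\asymp s^2n/\ell$. Writing
$\theta=\tau_k$, the sum has $O(\log(2s/\kappa))$ terms of order
$(\theta/\kappa)\,r(\theta^2N/(400\ell))$. It therefore matches
Theorem~\ref{thm:curvelower}, up to this number of terms, a logarithmic factor in
the sample size, and the parametric term $5/m$.

\subsection{The threshold}

To compare with aware rules, we need a limit on what they can do. The next
statement is a version of the known comparison between a noisy channel and an
erasure channel \citep{polyanskiy}. Appendix~\ref{app:threshold} has a direct
proof.

\begin{proposition}\label{prop:aware}
Let $4K\kappa^2\le1$ and $k=\lceil4K\kappa^2n\rceil$. For every rule $\hat f$
there is a base learner such that, on every distribution of $(X,Y)$,
$r(k)\le4\,\EE R(\hat f)+e^{-k/6}$. Here $\hat f$ is trained on $n$ examples with
uniform noise of strength $\kappa$.
\end{proposition}

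Say that $\cP$ has \emph{exponent} $a\in(0,1]$ if
$\inf_A\sup_{P\in\cP}r(k)\asymp k^{-a}$, uniformly over $1\le k\le n$.

\begin{corollary}[Threshold at exponent $1/2$]\label{cor:threshold}
Fix $K$ and a problem of exponent $a$. Consider $\cE(\kappa)$ with
$4K\kappa^2\le1$ and $\kappa^2n/\log n$ sufficiently large. Up to constants and
powers of $\log n$:
\begin{enumerate}
\item If $a\ge1/2$, then $R_n^{\rm ign}\asymp R_n^{\rm aw}\asymp(\kappa^2n)^{-a}$.
\item If $a<1/2$, then
$(\kappa^2n)^{-a}\lesssim R_n^{\rm ign}\lesssim\min\{1,n^{-a}/\kappa\}$. For each
such $a$, some binary problem attains the upper end while
$R_n^{\rm aw}\asymp(\kappa^2n)^{-a}$.
\end{enumerate}
\end{corollary}

\section{Practical implication}

Measured learning curves of deep networks often have exponents well below $1/2$
\citep{hestness}. In that range, good performance on clean labels does not by
itself justify ignoring the noise. At $a=1/4$ and fixed accuracy, the required
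sample size can scale as $\kappa^{-4}$ instead of $\kappa^{-2}$. Whether a binary
task actually pays a polynomial price is decided by its core width. It does not
if the hard points can be set aside cheaply, as in Example~\ref{ex:bracket}.

The results also bear on annotation budgets. Suppose an instance can be relabeled
independently. With a budget of $n$ labels, taking the plurality of
$O(\kappa^{-2}\log(nK))$ labels per instance gives a clean sample with
probability at least $1-1/n$. The resulting risk is about $(\kappa^2n)^{-a}$ for an
ordinary learner with curve $k^{-a}$. For $a\ge1/2$, labeling each instance once
does as well. For $a<1/2$, relabeling can beat every ignorant rule based on single
labels by a polynomial factor.

\section{Conclusions}

Ignorance of instance-dependent noise is not always free. For binary problems
with a fixed feature distribution, the core width decides when it is. For general
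problems, we found the best guarantee that a clean learning curve provides, with
a threshold at exponent $1/2$.

Three limitations remain. Theorems~\ref{thm:lower} and~\ref{thm:upper} decide
whether the price is subpolynomial, but do not determine its exponent when it is
not. They assume zero Bayes risk, and Theorem~\ref{thm:curveupper} bounds total
rather than excess risk. Finally, the results are statistical, and our rules are
not computationally efficient.

\begin{thebibliography}{99}\small

\bibitem[Adler and Taylor(2007)]{adler}
R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Angluin and Laird(1988)]{angluin}
D.~Angluin and P.~Laird. Learning from noisy examples.
\emph{Machine Learning}, 2, 1988.

\bibitem[Ben-David et~al.(2009)]{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[Benedek and Itai(1991)]{benedek}
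G.~Benedek and A.~Itai. Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86, 1991.

\bibitem[Birg\'e(1983)]{birge}
L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de
l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 1983.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Cai and Wei(2021)]{cai}
T.~T. Cai and H.~Wei. Transfer learning for nonparametric classification:
Minimax rate and adaptive classifier. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Cannings et~al.(2020)]{cannings}
T.~Cannings, Y.~Fan, and R.~Samworth. Classification with imperfect training
labels. \emph{Biometrika}, 107, 2020.

\bibitem[Dudley(1967)]{dudley}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of
Gaussian processes. \emph{Journal of Functional Analysis}, 1, 1967.

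\bibitem[Ghosh et~al.(2015)]{ghosh}
A.~Ghosh, N.~Manwani, and P.~S. Sastry. Making risk minimization tolerant to
label noise. \emph{Neurocomputing}, 160, 2015.

\bibitem[Goldenshluger and Lepski(2011)]{goldenshluger}
A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density
estimation: Oracle inequalities and adaptive minimax optimality.
\emph{Annals of Statistics}, 39, 2011.

\bibitem[Hanneke et~al.(2026)]{hanneke}
S.~Hanneke, H.~Wang, and M.~Xu. Optimal learning under Tsybakov noise.
arXiv:2608.08416, 2026.

\bibitem[Hestness et~al.(2017)]{hestness}
J.~Hestness et~al. Deep learning scaling is predictable, empirically.
arXiv:1712.00409, 2017.

\bibitem[Hopkins et~al.(2024)]{hopkins}
M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you
need. \emph{TheoretiCS}, 3, 2024.

\bibitem[Im and Grigas(2023)]{im}
H.~Im and P.~Grigas. Binary classification with instance and label dependent
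label noise. arXiv:2306.03402, 2023.

\bibitem[Li et~al.(2026)]{li}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. Optimistic rates for multiclass PAC
learning. arXiv:2608.10869, 2026.

\bibitem[Massart and N\'ed\'elec(2006)]{massart}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34, 2006.

\bibitem[Montanari(2008)]{montanari}
A.~Montanari. Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[Mossel et~al.(2022)]{mossel}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the
spread lemma. arXiv preprint, 2022.

\bibitem[Natarajan et~al.(2013)]{natarajan}
N.~Natarajan, I.~Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy
labels. In \emph{NeurIPS}, 2013.

\bibitem[Polyanskiy and Wu(2017)]{polyanskiy}
Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and
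Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8,
1958.

\bibitem[Talagrand(2010)]{talagrand}
M.~Talagrand. Are many small sets explicitly small? In \emph{STOC}, 2010.

\bibitem[van Rooyen and Williamson(2015)]{vanrooyen}
B.~van Rooyen and R.~C. Williamson. Learning in the presence of corruption.
arXiv:1504.00091, 2015.

\bibitem[Zhu et~al.(2024)]{zhu}
Y.~Zhu, J.~Zhang, A.~Gangrade, and C.~Scott. Label noise: Ignorance is bliss.
In \emph{NeurIPS}, 2024. arXiv:2411.00079.

\end{thebibliography}

\appendix
\section{Appendix: proofs}

\subsection{Standard facts}

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use the
following \citep{adler,blm,sion}.
\begin{enumerate}
\item[(F1)] If Gaussian vectors $U,U'$ have equal means and
$\EE(U_i-U_j)^2\le\EE(U'_i-U'_j)^2$ for all $i,j$, then
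$\EE\max_iU_i\le\EE\max_iU'_i$.
\item[(F2)] A Gaussian vector satisfies
$\operatorname{Var}(\max_iU_i)\le\max_i\operatorname{Var}U_i$.
\item[(F3)] A set of Gaussian width at most $w$ has, for each $\delta>0$, a
$\delta$-net of size at most $\exp(Cw^2/\delta^2)$.
\item[(F4)] If $\Psi(\varphi,q)$ is convex and continuous in $\varphi$ on a convex
set, and affine and continuous in $q$ on a compact convex set, then
$\inf_\varphi\max_q\Psi=\max_q\inf_\varphi\Psi$.
\end{enumerate}

\subsection{Proof of lower bound: Theorem~\ref{thm:lower}}\label{app:lower}

Suppose a rule with $n$ examples has risk at most $\epsilon/4$ for every
$f\in\cF$ and every $E\in\cE(\kappa)$. Set
\begin{gather*}
L=\max\{1,\kappa^2n\},\qquad \lambda=\log(1/\kappa),\qquad
\delta=\frac{\epsilon^2}{1600L},\qquad T=\lceil1/\delta\rceil,\\
H=1+\frac1{16\kappa}\le\frac1{8\kappa},\qquad B=128LT\le\delta^{-2},\qquad
w=C_0\lambda\delta^{-5/2},\qquad A=\frac{w^2\delta^3}{1024\lambda}.
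\end{gather*}
Choose the absolute constant $C_0$ so large that
\begin{equation}\label{eq:A}
A\ge8B+8\lambda+4\log(1/\delta)\qquad\text{and}\qquad w\ge1/\delta .
\end{equation}
We show that $\cW(16\kappa,\epsilon)\le2w$, which rearranges to the theorem.
Assume the contrary.

\paragraph{Step 1: duality.}
There is a finite set $\Pi$ of pairs at distance at least $\epsilon$ that has no
family of $16\kappa$-cores bounded by $2w$ and of width at most $2w$. Indeed,
$\{0\le\varphi\le2w\}$ is weakly compact in $L^2(\mu)$. The core inequality is
linear, and the width of a finite family is convex and norm continuous, so these
constraints are weakly closed. If they were satisfiable for every finite set of
pairs, Tychonoff's theorem would make them satisfiable for all pairs at once.

The classifiers occurring in $\Pi$ split $\mathcal X$ into finitely many cells.
Work in the finite-dimensional subspace of $L^2(\mu)$ of functions that depend on
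$x$ only through its cell. There $G(\varphi)=\ip{\Xi}{\varphi}$ for a standard
Gaussian vector $\Xi$. For $p\in\Pi$, let $c_p=1-H\one_{D_p^c}$, and define the
concave functional
\[
\gamma_p(\varphi)=\int\min\{\varphi,\,c_p\varphi\}\,d\mu .
\]
A function $\varphi\ge0$ is a $16\kappa$-core of $p$ exactly when
$\gamma_p(\varphi)\ge1$. We claim that
\begin{equation}\label{eq:primal}
\EE\max_{p\in\Pi}\big[G(\varphi_p)-w\gamma_p(\varphi_p)\big]\ \ge\ -1
\qquad\text{whenever all }\varphi_p\le1 .
\end{equation}
Suppose this fails. Taking positive parts contracts distances and does not
decrease $\gamma_p$. By (F1) we may therefore assume $0\le\varphi_p\le1$. Let $Z$
be the maximum in \eqref{eq:primal}. Since $\EE Z<-1$, each $\gamma_p(\varphi_p)$
exceeds $1/w$, and (F2) gives $\EE Z_+\le1$. The functions
$\varphi_p/\gamma_p(\varphi_p)$ are then cores bounded by $w$. Moreover,
$G(\varphi_p)/\gamma_p(\varphi_p)\le w+wZ_+$, so their width is at most $2w$. This
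contradicts the choice of $\Pi$.

Write the expected maximum as a maximum over randomized choices of $p$ given
$\Xi$. These form a convex, weak-$*$ compact set. By (F4), there is a random pair
$p=(f,g)$, jointly distributed with $\Xi$, such that $V=1-\EE[\Xi\mid p]/w$
satisfies
\[
w\,\EE\int\big[(1-V)\varphi_p-\min\{\varphi_p,c_p\varphi_p\}\big]\,d\mu\ \ge\ -1
\qquad\text{whenever all }\varphi_p\le1 .
\]
Where $\varphi_p<0$, the integrand is $-V\varphi_p$. This forces $V\ge0$. The
minimum of the integrand over $\varphi_p\in[0,1]$ is $-(V-H\one_{D_p^c})_+$. Also
$\EE V=1$ pointwise. Hence $v=\min\{V,H\one_{D_p^c}\}$ satisfies
\begin{equation}\label{eq:v}
0\le v\le\min\{V,H\},\qquad v=0\text{ on }D_p,\qquad
\EE\int v\,d\mu\ge1-1/w .
\end{equation}
(On cells of measure zero, take $V=1$.)

By Jensen's inequality, $\EE e^{\ip{V-1}{\varphi}}\le e^{\|\varphi\|^2/(2w^2)}$ for
each fixed $\varphi$. Let $\EE'$ denote expectation under a reweighting of $p$
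with density at most $e^\Lambda$. Then
$\ip{\EE'V-1}{\varphi}\le\Lambda+\|\varphi\|^2/(2w^2)$. Taking
$\varphi=w^2(\EE'V-1)$ gives
\begin{equation}\label{eq:tilt}
\|\EE'V-1\|\le\sqrt{2\Lambda}/w .
\end{equation}

\paragraph{Step 2: independent copies have small overlap.}
Let $O=\ip v{v'}$, where $v'$ comes from an independent copy $p'$. For points
$z_1,\dots,z_j$ of $\mathcal X\times\{\pm1\}$, put $\omega=\prod_{i\le j}v(z_i)$
and $a=\EE\omega$. Then
\[
m_j:=\EE O^j=\int a^2\,d\mu^j,\qquad m_{j+1}=\int\|\EE[\omega v]\|^2\,d\mu^j .
\]
Reweight $p$ by $(\omega+1)/(a+1)$, which is at most $H^j+1\le e^{(j+1)\lambda}$.
We have $\EE[\omega V]=a+(a+1)(\EE'V-1)$. By \eqref{eq:v} and \eqref{eq:tilt},
\[
\|\EE[\omega v]\|\le\|\EE[\omega V]\|\le a+(a+1)\sqrt{2(j+1)\lambda}/w .
\]
Minkowski's inequality gives
$\sqrt{m_{j+1}}+1\le(\sqrt{m_j}+1)\big(1+\sqrt{2(j+1)\lambda}/w\big)$. Since
$m_0=1$,
\[
m_j\le4\big(1+\sqrt{2j\lambda}/w\big)^{2j}.
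\]
Let $t\ge1+\delta$, so that $(t-1)/t\ge\delta/2$. Take
$j=\lfloor w^2\delta^2t/(128\lambda)\rfloor$, which is at least
$w^2\delta^2t/(256\lambda)$. Then $\sqrt{2j\lambda}/w\le(t-1)/(4\sqrt t)$, and
$\big(1+(t-1)/(4\sqrt t)\big)^2\le(1+t)/2$. Markov's inequality yields
\begin{equation}\label{eq:tail}
\PP(O\ge t)\le4\Big(\frac{1+t}{2t}\Big)^j\le4e^{-j\delta/4}\le4e^{-At}
\qquad(t\ge1+\delta).
\end{equation}

\paragraph{Step 3: noisy observations do not locate $v$.}
Split $v=v_1+v_2$, where $v_1(x,y)=v(x,y)\one\{f(x)=-y\}$. Since $v$ vanishes on
$D_p$, $v_2(x,y)>0$ implies $g(x)=y$. Define
\[
\Phi(x)=\big(f(x),\,g(x),\,v_1(x,1),\,v_1(x,-1),\,v_2(x,1),\,v_2(x,-1)\big).
\]
An \emph{auxiliary observation} consists of $X\sim P_X$ and six conditionally
independent signs with mean vector $4\kappa\Phi(X)\in[-\frac12,\frac12]^6$. A
\emph{block} consists of $n$ such observations. Let $\mathcal G_t$ be the
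$\sigma$-field generated by the first $t$ blocks. We claim that for $t\le T$, the
posterior mean $\bar v_t=\EE[v\mid\mathcal G_t]$ satisfies
\begin{equation}\label{eq:flat}
\EE\|\bar v_t\|^2\le1+2\delta,\qquad \EE\|\bar v_t-1\|^2\le4\delta .
\end{equation}

Let $\mathcal L_p$ be the likelihood ratio of $t$ blocks relative to the law
$\PP_0$ under which all signs are fair. Let $\bar{\mathcal L}$ be its average over
$p$. For one observation, the $\PP_0$-inner product of two likelihood ratios is
\[
\EE_X\prod_{i=1}^6(1+16\kappa^2\Phi_i\Phi'_i)
\le1+64\kappa^2\,\EE_X\sum_{i=1}^6|\Phi_i\Phi_i'|\le1+128\kappa^2(1+O).
\]
Here we used $16\kappa^2|\Phi_i\Phi'_i|\le1/4$ and $(5/4)^5\le4$. Therefore
$\EE_0\mathcal L_p\mathcal L_{p'}\le e^{B(1+O)}$.

Now draw $p,p'$ independently from the posterior given $\mathcal G_t$. The
probability that $O\ge1+\delta$ is
\[
\EE_0\Big[\bar{\mathcal L}^{-1}\,
\EE_{p,p'}\big[\mathcal L_p\mathcal L_{p'}\one\{O\ge1+\delta\}\big]\Big],
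\]
where $\EE_{p,p'}$ is over independent \emph{prior} draws. The integrand is at
most $\bar{\mathcal L}$, so the event $\bar{\mathcal L}<e^{-A/4}$ contributes at
most $e^{-A/4}$. To bound the rest, cut the range of $O$ into unit intervals and
use \eqref{eq:tail} and $A\ge8B$:
\[
e^{A/4}\,\EE_{p,p'}\big[e^{B(1+O)}\one\{O\ge1+\delta\}\big]
\le e^{A/4}\sum_{i\ge1}4e^{(4B-A)i}\le8e^{-A/4}.
\]
The mean of $O$ over posterior draws is $\EE\|\bar v_t\|^2$, and $O\le H^2$. Thus
$\EE\|\bar v_t\|^2\le1+\delta+9H^2e^{-A/4}\le1+2\delta$ by \eqref{eq:A}. Expanding
the square and using \eqref{eq:v} gives the second part of \eqref{eq:flat}.

\paragraph{Step 4: a stable posterior.}
The martingale $\bar\Phi_t=\EE[\Phi\mid\mathcal G_t]$ in $L^2(P_X;\mathbb R^6)$ has
$\EE\|\bar\Phi_T\|^2\le2+2\,\EE\|\bar v_T\|^2\le8$. Its increments are orthogonal,
so some deterministic $t<T$ satisfies
\begin{equation}\label{eq:stable}
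\EE\|\bar\Phi_{t+1}-\bar\Phi_t\|^2\le8/T\le8\delta .
\end{equation}
Fix this $t$. From now on, a bar without a subscript denotes expectation given
$\mathcal G_t$.

\paragraph{Step 5: two noises that cannot be told apart.}
Let $\alpha(x,y)=\big(y(\bar f(x)-\bar g(x))\big)_+\in[0,2]$. For each $x$, this is
nonzero for at most one $y$. Define
\[
b^f(x)=\kappa\Big(f(x)-\sum_yy\,\alpha(x,y)v_1(x,y)\Big),\qquad
b^g(x)=\kappa\Big(g(x)+\sum_yy\,\alpha(x,y)v_2(x,y)\Big).
\]
By the supports of $v_1$ and $v_2$, both $fb^f$ and $gb^g$ lie in
$[\kappa,\kappa(1+2H)]\subset[\kappa,1/2]$. So these are admissible signals for the
targets $f$ and $g$. Since $\sum_yy\alpha=\bar f-\bar g$, we have
$\bar b^f-\bar b^g=\kappa\sum_yy\alpha(1-\bar v)$. By \eqref{eq:flat},
\begin{equation}\label{eq:means}
\EE\|\bar b^f-\bar b^g\|^2_{L^2(P_X)}\le8\kappa^2\,\EE\|\bar v-1\|^2
\le32\kappa^2\delta .
\end{equation}

Each $b\in\{b^f,b^g\}$ has the form $\kappa\,\nu(x)\cdot\Phi(x)$, where $\nu$ is
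$\mathcal G_t$-measurable, $|\nu(x)|_1\le3$ and $|\nu(x)|_2^2\le5$. We can therefore
generate $n$ examples with signal $b$ from block $t+1$. For each observation,
report its $i$th sign times $\operatorname{sign}\nu_i(X)$ with probability
$|\nu_i(X)|/4$, and report a fair sign with the remaining probability. Given $p$
and $\mathcal G_t$, the result is an i.i.d.\ sample with admissible noise. Hence
the overall risks $R_f$ and $R_g$ of our rule on the two samples, against $f$ and
$g$ respectively, are at most $\epsilon/4$.

Let $\mathbb M_b$ be the law of the sample given $\mathcal G_t$ alone. Let
$\mathbb Q$ be the law of $n$ i.i.d.\ examples with signal $\bar b^f$. Let $b_{(i)}$
be the mean of $b$ given $\mathcal G_t$ and the first $i-1$ examples. It is a
conditional expectation of $\kappa\,\nu\cdot\bar\Phi_{t+1}$, so \eqref{eq:stable}
gives $\EE\|b_{(i)}-\bar b\|^2\le40\kappa^2\delta$. The divergence between signs
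with means $z$ and $z'$ is at most $(z-z')^2/(1-z'^2)$. By the chain rule,
orthogonality and \eqref{eq:means},
\[
\EE\,\mathrm{KL}(\mathbb M_b\,\|\,\mathbb Q)
\le\frac43\sum_{i=1}^n\EE\|b_{(i)}-\bar b^f\|^2\le96L\delta .
\]
Pinsker's inequality gives $\EE\,\mathrm{TV}(\mathbb M_b,\mathbb Q)\le7\sqrt{L\delta}$.

Let $h:\mathcal X\to[-1,1]$ be the output of the rule, averaged over its internal
randomness. On the sample with signal $b^f$, with inner products in $L^2(P_X)$,
\[
1-2R_f=\EE\ip h{\bar f_{t+1}}\le\EE\ip h{\bar f}+\sqrt{8\delta}
\le\EE\,\EE_{\mathbb Q}\ip h{\bar f}+17\sqrt{L\delta}.
\]
The same holds for $g$, with the same $\mathbb Q$. Moreover,
\[
\EE\,\EE_{\mathbb Q}\ip h{\bar f+\bar g}\le\EE\int|f+g|\,dP_X\le2(1-\epsilon).
\]
Adding the two bounds gives $R_f+R_g\ge\epsilon-17\sqrt{L\delta}>\epsilon/2$, a
contradiction. \qed

\subsection{Proof of upper bound: Theorem~\ref{thm:upper}}\label{app:upper}

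Assume $\cW<\infty$, and take cores as in the definition with $w=2\cW$. Put
$\psi_{f,g}(x)=\varphi_{f,g}(x,1)-\varphi_{f,g}(x,-1)$. Under a signal $b$,
\[
\EE[\tY\psi_{f,g}(X)]=2\int y\,b(x)\,\varphi_{f,g}(x,y)\,d\mu .
\]
By the core inequality, this is at least $2\kappa$ if the target is $f$, and at
most $-2\kappa$ if the target is $g$.

Gaussian width alone does not control an empirical process, so we truncate the
functions along a chain. Let $\delta_j=2^{-j}w$ and
$J=\lceil\log_2(2w/\kappa)\rceil$. The map $\varphi\mapsto\psi$ is $2$-Lipschitz
into $L^2(P_X)$, and $|\psi|\le w$. By (F3), the functions $\psi$ have a
$\delta_j$-net of size at most $\exp(C4^j)$, where the net for $j=0$ is $\{0\}$.
Let $\pi_j\psi$ be a nearest net point, and let $e_j=\pi_j\psi-\pi_{j-1}\psi$. Then
$\|e_j\|_2\le3\delta_j$. Put
\[
a_j=18J\delta_j^2/\kappa,\qquad
\tilde\psi=\sum_{j=1}^Je_j\one\{|e_j|\le a_j\}.
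\]
We have $\|\tilde\psi-\psi\|_1\le\delta_J+\sum_j9\delta_j^2/a_j\le\kappa$. Thus the
vote $T_{f,g}=\frac1n\sum_i\tY_i\tilde\psi_{f,g}(X_i)$ has mean at least $\kappa$
under target $f$, and at most $-\kappa$ under target $g$.

Let $\lambda=\log(e/\epsilon)$. Level $j$ has at most $\exp(2C4^j)$ truncated
increments. Apply Bernstein's inequality to each of them, multiplied by $\tY$,
with failure probability $2\exp(-C'4^j\lambda)$. For a large absolute $C'$, these
probabilities sum to at most $\epsilon$. Outside the failure event, every vote is
within
\[
C''\sum_{j=1}^J\Big(\delta_j\sqrt{\frac{4^j\lambda}n}+\frac{a_j4^j\lambda}n\Big)
=C''J\Big(w\sqrt{\frac\lambda n}+\frac{18Jw^2\lambda}{\kappa n}\Big)
\]
of its mean. This is less than $\kappa$ once $n$ is a large enough multiple of
$J^2w^2\lambda/\kappa^2$.

Output any $h\in\cF$ with $T_{h,g}>0$ for all $g$ at distance at least $\epsilon$
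from $h$, or an arbitrary classifier if there is none. There are finitely many
distinct votes, so this choice can be made measurably. Outside the failure event
the target $f$ qualifies. An $h$ with $d(h,f)\ge\epsilon$ does not, because
$T_{h,f}<0$. The risk is therefore at most $2\epsilon$. \qed

\medskip
Corollary~\ref{cor:criterion} follows by applying Theorem~\ref{thm:lower} at
$\kappa/16$ and Theorem~\ref{thm:upper} at $\epsilon/2$.

\subsection{Proof of lower bound: Theorem~\ref{thm:curvelower}}
\label{app:curvelower}

For $D\in(0,1]$, $p\in(0,1/2]$ and an integer $J\ge2$, consider the following
problem. With probability $1-D$, $X$ is a dummy point with label $+1$. Otherwise
$X$ is \emph{active} and consists of independent Bernoulli$(p)$ bits
$Z_1,\dots,Z_J$. Its label is then $\sigma(1-2Z_j)$, where $\sigma\in\{\pm1\}$ and
$j\in[J]$ are unknown.

\begin{lemma}[Hidden exceptions]\label{lem:hidden}
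Let $\kappa\le\theta\le1$ and $p=\kappa/(\kappa+\theta)$. If
$nD\kappa\theta\le\frac14\log J$, then this problem has $R_n^{\rm ign}\ge D/4$ over
$\cE(\kappa,\theta)$.
\end{lemma}

\begin{proof}
Use signal $\kappa$ at the dummy point. On active points, use $\sigma\kappa$ if
$Z_j=0$ and $-\sigma\theta$ if $Z_j=1$. Given that $X$ is active, this signal has
mean zero and second moment $\kappa\theta$. Let $\mathcal L_{\sigma,j}$ be the
likelihood ratio of the sample relative to the law $\PP_0$ with fair labels on
active points. With $v=D\kappa\theta$,
\[
\EE_0\mathcal L_{\sigma,j}\mathcal L_{\sigma',j'}
=\big(1+\sigma\sigma'v\,\one\{j=j'\}\big)^n .
\]
Draw $(\sigma,j)$ uniformly, and condition on the test point being active. The
correlation between a prediction $\hat f(X)\in\{\pm1\}$ and $Y$ equals
$\EE_0[\hat f(X)U]$, where
\[
U=\frac1{2J}\sum_{\sigma,j}\mathcal L_{\sigma,j}\,\sigma(1-2Z_j)
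\]
and the $Z_j$ belong to the test point. In $\EE_0U^2$, the terms with $j\ne j'$
cancel when summed over the signs. Writing $x=\log J$,
\[
\EE_0U^2=\frac{(1+v)^n-(1-v)^n}{2J}\le\frac{nv\,e^{nv}}J
\le\frac x4e^{-3x/4}\le\frac1{3e}<\frac14 .
\]
The correlation is thus below $1/2$, and the error on active points exceeds
$1/4$.
\end{proof}

For Example~\ref{ex:exceptions}, take $D=1$, the level with
$p=2^{-i}\in[\kappa,2\kappa)$, and $\theta=\kappa(1-p)/p$. The other levels are
independent of the labels. The lemma applies whenever
$n\kappa\le(2\kappa)^{-\alpha}/4$, which gives the stated bound.

To prove the theorem, take for each $k\ge1$ and $p\in(0,1/2]$ the problem with
\[
D=\min\{1,r(k)/(4p)\},\qquad \delta=Dp\le r(k)/4,\qquad
J=\lceil e^{k\delta/2}\rceil .
\]
Append $(k,p)$ to every feature vector, and let $\cP_r$ be the union of these
problems.

\emph{Noisy labels.} Given $\theta\in[\kappa,s]$, choose
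$k=\lceil16\theta^2n\rceil$ and $p=\kappa/(\kappa+\theta)$. Then
\[
nD\kappa\theta=n\delta\theta(\kappa+\theta)\le k\delta/8\le\tfrac14\log J .
\]
Lemma~\ref{lem:hidden} gives risk at least
$D/4\ge\frac1{16}\min\{1,(\theta/\kappa)r(k)\}$.

\emph{Clean labels, $t<k$.} Predict $+1$ at the dummy point, and the majority
label of the active examples elsewhere. If $p>1/4$, the risk is at most
$D\le4\delta\le r(t)$. If $p\le1/4$, a Chernoff bound shows that the majority
fails to equal $\sigma$ with probability at most
$\big(1-D+2D\sqrt{p(1-p)}\big)^t\le e^{-tD/8}$. The risk is then at most
$\delta+De^{-tD/8}\le r(t)+3/t$.

\emph{Clean labels, $t\ge k$.} Output any of the $2J$ hypotheses that is consistent
with the sample. A wrong hypothesis has error $d$ equal to $2Dp(1-p)$,
$D(p^2+(1-p)^2)$ or $D$, so $d\ge\delta$. It is consistent with probability at most
$e^{-td}$. The risk is at most
\[
2J\max_{d\ge\delta}de^{-td}\le4e^{k\delta/2}\,e^{-t\delta/2}\,\frac2{et}
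\le\frac3t . \qquad\qed
\]

\subsection{Proof of upper bound: Theorem~\ref{thm:curveupper}}
\label{app:curveupper}

Consider the symmetric experiment with $N$ i.i.d.\ triples $(X_i,Y_i,\tY_i)$, fair
bits $B_i$, and an independent uniform index $I$. Our rule is this experiment
conditioned on $B_I=0$, an event of probability $1/2$. Write $\mathbf Y$ for the
vector of true labels. Extend $d$ to fixed labelings by viewing them as constant
random labelings. Then
\begin{equation}\label{eq:transd}
\EE R(\hat f)\le2\,\EE\,d(\hat u,\mathbf Y),
\end{equation}
where the right side refers to the symmetric experiment.

Condition on all the $(X_i,Y_i)$. Let $q_i$ be row $Y_i$ of $E(X_i)$, and put
\[
\xi(h)=\frac1N\sum_i\big(2B_i\one\{\tY_i=h_i\}-q_i(h_i)\big).
\]
For fixed $h,h'$, the variable $N(\xi(h)-\xi(h'))$ is a sum of $Nd(h,h')$
independent centered terms, each confined to an interval of length $4$. Hence
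\begin{equation}\label{eq:hoeffding}
\PP\Big(\xi(h)-\xi(h')>\sqrt{8x\,d(h,h')/N}\Big)\le e^{-x}.
\end{equation}

\begin{lemma}[Chaining along a learning curve]\label{lem:chain}
For each fixed $g\in[K]^N$, there is a random variable $W_g\ge0$ with
$\EE W_g\le1/N$ such that every candidate $u=(y,m,M)$ satisfies
\[
\EE_{h_u}\xi(h_u)-\xi(g)\le\tfrac12\tau_m\,d(u,g)+\pen(u)+4W_g .
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of a uniform ordering of $[N]$ and random seeds for $A$, all
independent of $\xi$. Let $S_k$ be the set of the first $k$ indices. Given $y$ and
$m$, put $h_k=A(S_k,y_{S_k})$ for $k\ge m$, and put $h_{m/2}=g$. Define
\[
t_k=\#\{i\in S_m:y_i\ne g_i\}
+\sum_{m\le j<k}\#\{i\in S_{2j}\setminus S_j:\ y_i\ne(h_j)_i\},
\]
where $j$ runs over powers of two.

Fix $\omega$, $m$ and $k$. The string $y_{S_k}$ determines $h_k$, $h_{k/2}$ and
$t_k$. Conversely, it can be decoded level by level from the positions and labels
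of the $t_k$ mistakes. So at most $(NK)^t$ strings have $t_k=t$. Apply
\eqref{eq:hoeffding} to each string with $x=(t_k+2)\ell$. There are at most $N$
pairs $(m,k)$, and $N\sum_{t\ge0}(NK)^t(2NK)^{-t-2}\le1/N$. Thus, except with
probability $1/N$,
\begin{equation}\label{eq:links}
\xi(h_k)-\xi(h_{k/2})\le\sqrt{8\ell\,(t_k+2)\,d(h_k,h_{k/2})/N}
\qquad\text{for all }y,m,k .
\end{equation}
Let $W_g$ be the probability over $\omega$ that \eqref{eq:links} fails. Then
$\EE W_g\le1/N$. Sum \eqref{eq:links} over $k$ and average over $\omega$, using
$|\xi(h)-\xi(g)|\le4$ where it fails. By Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\EE_{h_u}\xi(h_u)-\xi(g)\le4W_g+\sqrt{\frac{8\ell}N}\sum_{k=m}^M
\sqrt{\EE_\omega d(h_k,h_{k/2})\;\EE_\omega(t_k+2)} .
\end{equation}

Put $a_{m/2}=\sqrt{m/2}\,(d(y,g)+2/m)$, put $a_k=\sqrt k\,\rho_k(y)$ for $k\ge m$,
and let $U=\sum_{k=m/2}^Ma_k$. The triangle inequality through $y$ gives
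\[
\EE_\omega d(h_k,h_{k/2})\le(a_k+\sqrt2\,a_{k/2})/\sqrt k .
\]
Given $S_j$, the set $S_{2j}\setminus S_j$ is a uniform $j$-subset of its
complement. Therefore
\[
\EE_\omega(t_k+2)=m\,d(y,g)+2+\sum_{m\le j<k}j\rho_j(y)
\le2\sqrt k\sum_{m/2\le j<k}\sqrt{j/k}\;a_j .
\]
Now use $\sqrt{2xz}\le(x+z)/\sqrt2$ and $\sum_{i\ge1}2^{-i/2}=1+\sqrt2$. The sum in
\eqref{eq:sum} is at most $(2+\sqrt2)U$, so the right side of \eqref{eq:sum} is at
most $4W_g+10U\sqrt{\ell/N}$. Finally, $d(y,g)\le d(u,g)+\rho_M(y)$ implies
\[
U\le\sqrt m\,d(u,g)+2\Big(\frac1{\sqrt m}+\sum_{k=m}^M\sqrt k\,\rho_k(y)\Big).
\]
Substituting the definition of $\tau_k$ proves the lemma.
\end{proof}

We now prove the theorem. Take any two candidates, use each as the competitor in
the criterion of the other, and add. The $Q$ terms cancel, leaving
\[
\tau_m\Gamma(u)+\tau_{m'}\Gamma(u')\ge\tfrac12(\tau_m+\tau_{m'})\,d(u,u').
\]
Let $u^*=(\mathbf Y,m,M)$, with $m$ and $M$ as in the theorem. Since $\hat u$
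minimizes $\Gamma$, we get $d(\hat u,u^*)\le2\Gamma(u^*)$. Hence
\begin{equation}\label{eq:select}
d(\hat u,\mathbf Y)\le2\Gamma(u^*)+\rho_M(\mathbf Y).
\end{equation}

It remains to bound $\Gamma(u^*)$. Let $\Delta_i$ be the value of $\Delta$ at the
$i$th point, and consider labelings $g,h$ with $h_i\ne g_i$. If $g_i=Y_i$, then
$q_i(h_i)-q_i(g_i)\le-\kappa+(\kappa-\Delta_i)_+$. Otherwise this difference is at
most $s\le-\kappa+2s$. With $Z=\frac1N\sum_i(\kappa-\Delta_i)_+$, it follows that
\[
\widehat R(g)-\widehat R(h)\le-\kappa\,d(g,h)+Z+2s\,d(g,\mathbf Y)+\xi(h)-\xi(g).
\]
Average over independent draws $g=h_{u^*}$ and $h=h_{u'}$, and apply
Lemma~\ref{lem:chain} to $u'$. The law of $h_{u^*}$ does not depend on $\xi$, so
the average $W$ of $W_g$ also has $\EE W\le1/N$. Since $\tau_m\le\kappa$, we obtain
\[
\tau_m\Gamma(u^*)\le\pen(u^*)+Z+2s\,\rho_M(\mathbf Y)+4W .
\]

By maximality, $\kappa<\sqrt2\,\tau_m$ and $s<\sqrt2\,\tau_M$. Also
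$\EE Z=\kappa\zeta$ and $4/(N\tau_m)\le1/(5m)$. Writing
$\Sigma=\sum_{k=m}^M\sqrt{k/m}\,r(k)$ and taking expectations,
\[
\EE\Gamma(u^*)\le(1+2\sqrt2)\Sigma+\frac6{5m}+\sqrt2\,\zeta .
\]
By \eqref{eq:transd} and \eqref{eq:select}, the risk is at most
$4\,\EE\Gamma(u^*)+2\Sigma\le18\Sigma+5/m+6\zeta$. \qed

\subsection{Proofs of Proposition~\ref{prop:aware} and
Corollary~\ref{cor:threshold}}\label{app:threshold}

\begin{proof}[Proof of Proposition~\ref{prop:aware}]
Fix an unlabeled point, with true label $Y$, and treat the other $n$ points as a
training sample. Condition on all features, all true labels and the seed of
$\hat f$. Let $\hat f(z)$ be the prediction from training labels $z\in[K]^n$. With
$e_j$ the standard basis of $\mathbb R^K$, define the multilinear map
\[
\Psi(v_1,\dots,v_n)=\sum_{z\in[K]^n}\Big(\prod_i[v_i]_{z_i}\Big)e_{\hat f(z)} .
\]
Then $\EE\|\Psi(e_{\tY_1},\dots,e_{\tY_n})-e_Y\|^2$ is twice the error probability
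of $\hat f$.

Let $\lambda=2K\kappa^2$, and let $\bar e$ be the uniform probability vector.
Suppose first that each clean training label is revealed independently with
probability $\lambda$. Put $V_i=\bar e+(\kappa/\lambda)(e_{Y_i}-\bar e)$ if $Y_i$ is
revealed, and $V_i=\bar e$ otherwise. Then $\EE V_i=\EE e_{\tY_i}$. For
$a\in\mathbb R^K$ with average entry $\bar a$, using $\kappa\le1/2$,
\[
\operatorname{Var}\ip a{V_i}\le\frac{\kappa^2}\lambda(a_{Y_i}-\bar a)^2
\le\frac{1-\kappa}K\sum_j(a_j-\bar a)^2\le\operatorname{Var}\ip a{e_{\tY_i}} .
\]
The function $\|\Psi-e_Y\|^2$ is a convex quadratic in each argument. Replacing
$e_{\tY_i}$ by $V_i$, one index at a time, therefore does not increase its mean.
Predict a largest coordinate of $\Psi(V_1,\dots,V_n)$. An error forces
$\|\Psi-e_Y\|^2\ge1/2$, so the error probability is at most $4\,\EE R(\hat f)$.

Given a uniform set of $k$ labeled points instead, draw
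$T\sim\mathrm{Binomial}(n,\lambda)$ and reveal a uniform $T$-subset of them. This
reproduces independent revelation unless $T>k$. Since $k\ge2\lambda n$, a Chernoff
bound gives $\PP(T>k)\le(\sqrt e/2)^k\le e^{-k/6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Uniform noise belongs to $\cE(\kappa)$, so Proposition~\ref{prop:aware} gives
$R_n^{\rm ign}\ge R_n^{\rm aw}\gtrsim(\kappa^2n)^{-a}$. Apply
Theorem~\ref{thm:curveupper} with $s=1$ and a base learner that is nearly minimax
at each $k$. The sum is $O(m^{-a})$ for $a>1/2$, $O(m^{-1/2}\log n)$ for $a=1/2$,
and $O(M^{1/2-a}m^{-1/2})$ for $a<1/2$. These are the claimed upper bounds.

For the last assertion, take $\cP_r$ with $r(k)=k^{-a}$. Its clean risk is
$O(k^{-a})$ by construction, and $\Omega(k^{-a})$ by Theorem~\ref{thm:curvelower}
with $\kappa=s=1$. Unlabeled points do not affect this, because a single feature
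vector identifies the feature distribution. So $\cP_r$ has exponent $a$.
Theorem~\ref{thm:curvelower} with $\theta=1$ gives
$R_n^{\rm ign}\gtrsim\min\{1,n^{-a}/\kappa\}$. An aware rule applies
\eqref{eq:equalize} and then Theorem~\ref{thm:curveupper} with $s=\kappa$, and has
risk $O((\kappa^2n/\ell)^{-a})$.
\end{proof}

\end{document}
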